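# The density of the regression noise under local privacy: minimax exponents with and without interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of the bounded, independent noise of a homoscedastic regression model when each of the $n$ observations is released through an $\alpha$-locally differentially private channel, $0<\alpha\le 1$. The design is uniform on $[0,1]^d$, the regression function has known Hölder smoothness $s>0$, and the noise density has known Sobolev smoothness $\beta\ge1$. We determine the minimax exponent of the integrated squared risk for non-interactive and for sequentially interactive protocols. Two rounds always attain the interactive exponent. For $s>d$ the rates are exactly $(n\alpha^2)^{-2\beta/(2\beta+2)}$ with interaction and $(n\alpha^2)^{-2\beta/(2\beta+2+d)}$ without. These two rates persist if the regression function is known to be linear, or if the design density is unknown but bounded away from zero and infinity.

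**Résumé.** Sous contrainte de confidentialité locale, nous déterminons l'exposant minimax pour l'estimation de la densité d'un bruit de régression borné, avec ou sans interaction. Le plan d'expérience est uniforme et les régularités $s>0$ et $\beta\ge 1$ sont connues.

## Version française abrégée

Chaque individu détient un couple $(X_i,Y_i)$ issu du modèle (1) et n'en publie qu'une version randomisée. Il ne peut calculer son résidu que si un estimateur de la fonction de régression lui a été transmis. Nous mesurons l'apport de cet échange. Sous les hypothèses de la section 3, les exposants minimax sont donnés par (2) et (3), et deux tours suffisent dans le cas interactif. Sans interaction, la vitesse correspondant à des erreurs observées est hors d'atteinte, même en régression linéaire.

## 1. Introduction

Let

$$Y_i=b(X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $X_i$ are i.i.d. in $[0,1]^d$, and the $\epsilon_i$ are i.i.d., centered, independent of the $X_i$, with density $f$. We want to estimate $f$ when $b$ is unknown and each individual publishes only a locally private message.

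Without privacy, one estimates $b$ and treats the residuals as data. Efromovich [9] and Plancade [15,16] give conditions under which this is as fast as observing the errors; see also [18]. In [15], one half of the sample gives an estimator $\hat b$. The residuals of the other half have as density the convolution of $f$ with the law of $(b-\hat b)(X)$. This splitting is a convenience there. Under local privacy it becomes a round of communication, because an individual cannot compute a residual before being told $\hat b$. We ask whether this round is needed, and what the best rates are.

Put $N=n\alpha^2$, where $\alpha$ is the privacy level. A directly observed density of smoothness $\beta$ is estimated at the rate $N^{-\beta/(\beta+1)}$, which we call the oracle rate, and interaction does not help [4,7]. Private estimation of $b$ is studied in [11]. Interaction is known to help in some learning problems [6,12], in testing [3], and for the integral of a squared density [5]. We know of no earlier private rates for the noise density.

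Assume a uniform design, bounded noise, $b$ of Hölder smoothness $s>0$ and $f$ of Sobolev smoothness $\beta\ge1$. We prove that the minimax integrated squared risk is $N^{-r+o(1)}$, with

$$r=\min\Big\{\frac{\beta}{\beta+1},\ \frac{\beta s}{s+d},\ \frac{4s}{2s+d}\Big\}\quad\text{for sequentially interactive protocols,}\tag{2}$$

$$r=\min\Big\{\frac{2\beta}{2\beta+2+d/(s\wedge1)},\ \frac{\beta s}{s+d},\ \frac{8s}{4s+3d}\Big\}\quad\text{for non-interactive protocols.}\tag{3}$$

Two rounds give the oracle rate when $d/s<\min(\beta,2+4/\beta)$. A single round never does. The first exponent in (3) stops improving at $s=1$, and it is already forced by linear regression functions when $s\ge 1$. Thus the noise density of a linear model suffers from a curse of dimensionality, which one exchange removes.

Each term has its own cause.

- The first term of (3) arises because the $t$-th Fourier coefficient of $f$ is carried by the function $e^{itb(x)}$. A channel chosen in advance must cover all such functions.
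- The second term arises because the phase of a fast oscillation of $f$ cannot be recovered, even when the oscillation can be detected.
- The third terms come from confusing the variance of the noise with small fluctuations of $b$, as in [19]. For $d=1$ these are the exponents that Butucea, Rohde and Steinberger [5] found for the quadratic functional.

Our estimators start from the convolution identity of [15] and invert it. The quadratic correction follows [5], and the cubic one uses a truncation in the spirit of [13,17]. In the lower bounds, the use of many nearly orthogonal candidates is related to [6,12], priors that depend on the channel come from [1,5,14], and the second term uses a cluster expansion of the kind found in statistical mechanics [10].

## 2. Notations and estimators

Set $q=d/s$ and $\gamma=d/(s\wedge1)$. The $L^2$ norm and scalar product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $g^*(t)=\int e^{ity}g(y)\,dy$. Constants $c,C$ depend only on the fixed parameters of Section 3 and, where it appears, on $\eta$. We write $A\lesssim B$ for $A\le C(\log N)^CB$, and $A\asymp B$ for $cB\le A\le CB$.

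**Protocols.** Individual $i$ holds $(X_i,Y_i)\in[0,1]^d\times[-L-1,L+1]$, where $L$ bounds $|b|$. The published message $Z_i$ takes values in a standard Borel space and has law $Q_i(\cdot\mid X_i,Y_i,Z_1,\dots,Z_{i-1})$. The protocol is $\alpha$-private if, whatever the earlier messages, changing $(X_i,Y_i)$ multiplies the probability of any event by at most $e^\alpha$.

We call these protocols *interactive*. A protocol is *non-interactive* if no $Q_i$ depends on earlier messages. It has *two rounds* if a first set of individuals answers non-interactively and the others use only the messages of that set.

**Piecewise polynomials.** Let $\ell=\lceil s\rceil$ and $K_j=2^{jd}$, so that $K_j^{-1/q}=2^{-js}$. Let $V_j$ be the space of functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$, and $\Pi_j$ the orthogonal projection on $V_j$. Put

$$D_0=\Pi_0,\qquad D_j=\Pi_j-\Pi_{j-1},\qquad \|u\|_{\mathcal A}=\sup_j2^{js}\|D_ju\|_\infty .$$

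**Releases.** A vector whose $\ell^1$ norm never exceeds $B$ is made $\alpha$-private by adding independent Laplace variables of scale $2B/\alpha$ [8]. We use this in two ways, for a group of $n'$ individuals and a bounded function $A$ of $(X,Y)$.

(a) Let $(\varphi_k)$ be an orthonormal basis of $V_j$, obtained by rescaling a fixed basis on each cube. The group releases $(A\varphi_k(X))_k$, whose $\ell^1$ norm is at most $C\sqrt{K_j}$. Averaging gives, for every $w\in V_j$, an unbiased estimator of $\mathbb E[Aw(X)]$ with variance at most $CK_j\|w\|^2/(n'\alpha^2)$. The individuals need not know $w$. The same holds for any fixed degree in place of $\ell$. With $A=Y$ we get an unbiased estimator $\tilde b_j\in V_j$ of $\Pi_jb$.

(b) If $w$ is public, the group releases $Aw(X)$. The variance is then at most $C\|w\|_\infty^2/(n'\alpha^2)$.

**Estimators.** We form four groups of sizes of order $n$.

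*Step 1.* The first group gives $\hat b=\tilde b_{j_0}$, with $K_{j_0}\asymp(N/\log N)^{q/(2+2q)}$. Put

$$\Delta=b-\hat b,\qquad \delta=2^{-j_0s}\asymp (N/\log N)^{-1/(2+2q)}.$$

The second group is divided evenly to give two independent estimators $\tilde b_j,\tilde b'_j$ at each level with $K_j\le N$. We set $\tilde\Delta_j=D_j(\tilde b_j-\hat b)$ and $\tilde\Delta'_j=D_j(\tilde b'_j-\hat b)$. They estimate $\Delta_j=D_j\Delta$.

*Step 2.* The third group is divided evenly among the frequencies $t=1,\dots,T$. Let $C_1$ be the constant of Lemma 4.1.

With two rounds, take $T=\lfloor N^{1/(2\beta+2)}\wedge(C_1\delta)^{-1}\rfloor$ and $\bar b=\hat b$. Subgroup $t$ releases $e^{it(Y-\hat b(X))}$, and $\hat M(t)$ is the average of its messages.

Without interaction, take $T=\lfloor N^{1/(2\beta+2+\gamma)}\wedge(C_1\delta)^{-1}\rfloor$. Let $j_1\le j_0$ be the first level with $C_12^{-j_1s}\le1/T$, and put $\bar b=\Pi_{j_1}\hat b$. Let $j_2$ be the first level with $j_2\ge j_1$ and $2^{j_2}\ge T$, so that $K_{j_2}\asymp T^\gamma$. On each cube of level $j_2$, with center $x_0$, define

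$$w_t(x)=e^{-it\bar b(x_0)}\sum_{0\le k<\beta}\frac{\big(-it(\bar b(x)-\bar b(x_0))\big)^k}{k!}.$$

Subgroup $t$ uses release (a) with $A=e^{itY}$, level $j_2$ and degree $\ell\lceil\beta\rceil$. This release does not involve $\hat b$. Let $\hat M(t)$ be the resulting estimator of $\mathbb E[e^{itY}w_t(X)]$.

*Step 3.* Define

$$G(t)=\int e^{it(b-\bar b)},\qquad \nu_k=\int(b-\bar b)^k.$$

Proposition 4.2 constructs estimators $\hat\nu_k$ for $1\le k<\beta$; the fourth group serves there in the two-round case. Put $\hat\nu_0=1$, and let $\hat G(t)$ be the projection of $\sum_{0\le k<\beta}(it)^k\hat\nu_k/k!$ on the half-plane $\{\operatorname{Re}z\ge1/2\}$.

Consider the real trigonometric polynomial on $[-\pi,\pi]$ with integral one whose transform equals $\hat M(t)/\hat G(t)$ at $t=1,\dots,T$ and vanishes at larger integers. Our estimator $\hat f$ is its projection on the ball $\{\|g\|^2\le1+R^2\}$, where $R$ is the radius in $H_{\rm noise}$ below.

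## 3. Assumptions

The parameters $d\ge1$, $s>0$, $\beta\ge1$, $L>0$ and $R$ are fixed and known. The privacy level $\alpha\in(0,1]$ may depend on $n$, and $N$ is assumed large enough.

- $H_{\rm reg}$: $b$ belongs to the Hölder ball $\mathcal H(s,L)$. Its derivatives of order less than $s$, including $b$ itself, are bounded by $L$. Those of order $\ell-1$ are Hölder with exponent $s-\ell+1$ and constant $L$.
- $H_{\rm noise}$: $f$ is a centered density supported in $[-1,1]$, and $\sum_{t\in\mathbb Z}|t|^{2\beta}|f^*(t)|^2\le R^2$.
- $H_{\rm des}$: the design is uniform on $[0,1]^d$.

We fix an even $C^\infty$ density $f_0$, supported in $[-1/2,1/2]$ and positive on $[-1/4,1/4]$. We take $R$ large enough for $f_0$ to satisfy $H_{\rm noise}$ with strict inequality.

In Theorem 5.2, $H_{\rm des}$ may be replaced by the design assumption of [15]:

- $H'_{\rm des}$: the design density is unknown, with values between known constants $m_0\in(0,1]$ and $m_1\ge1$.

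The minimax risk $\mathcal R$ is the infimum, over $\alpha$-private protocols of a given type and over estimators, of the supremum of $\mathbb E\|\hat f-f\|^2$ over the model.

## 4. Tools

**Lemma 4.1.** *Assume $H_{\rm reg}$, $H_{\rm noise}$ and $H_{\rm des}$.*

*(i) If $u\in V_i$, $v\in V_{i'}$ and $i\le i'\le j$, then*

$$\|D_j(uv)\|_\infty\le C2^{-(j-i')(\ell+1)}\|u\|_\infty\|v\|_\infty.\tag{4}$$

*Moreover $\|uv\|_{\mathcal A}\le C\|u\|_{\mathcal A}\|v\|_{\mathcal A}$ for all $u,v$, and $\|b\|_{\mathcal A}\le C$.*

*(ii) There is an event $\Omega$, depending on the first group and of probability at least $1-N^{-2}$, on which*

$$\|b-\Pi_j\hat b\|_\infty\le C_12^{-js}\ \ (j\le j_0),\qquad \|\hat b\|_{\mathcal A}+\|\Delta\|_{\mathcal A}\le C.$$

*(iii) The variables $\xi_j=\tilde\Delta_j-\Delta_j$ and $\xi'_j=\tilde\Delta_j'-\Delta_j$ are centered, independent, and independent of $\hat b$. They satisfy*

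$$\mathbb E\langle\xi_j,w\rangle^2\lesssim \frac{K_j\|D_jw\|^2}{N},\qquad \mathbb E\|\xi_j\|_\infty^2\lesssim\frac{K_j^2}{N}.\tag{5}$$

**Proof.** The operators $\Pi_j$ are uniformly bounded on $L^\infty$, so Taylor's formula gives $\|b-\Pi_jb\|_\infty\le C2^{-js}$.

In (4), $uv$ is a polynomial of bounded degree on each cube of level $i'$. Its derivatives of order $\ell+1$ are therefore at most $C2^{i'(\ell+1)}\|uv\|_\infty$. For $j>i'$, apply Taylor's formula on the cubes of level $j-1$ and use $D_jV_{j-1}=0$. The case $j=i'$ is immediate.

For the product inequality, expand $uv=\sum_{i,i'}D_iu\,D_{i'}v$. Use (4) when $i\vee i'\le j$ and the boundedness of $D_j$ otherwise. Since $\ell+1>s$, both sums are at most $C2^{-js}\|u\|_{\mathcal A}\|v\|_{\mathcal A}$.

Each coefficient of $\tilde b_j$ is an average of independent subexponential variables of scale $C\sqrt{K_j}/\alpha$. Bernstein's inequality and a union bound give

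$$\|\tilde b_j-\Pi_jb\|_\infty\le CK_j\sqrt{\log N/(n'\alpha^2)},$$

both with probability $1-N^{-2}$ and in root mean square. At level $j_0$ this yields $\|\Delta\|_\infty\le C\delta$. Then (ii) follows, because $D_j\Delta=D_jb$ for $j>j_0$. Finally $\xi_j=D_j(\tilde b_j-\Pi_jb)$, and the subgroups have size at least $cn/\log N$. With (a), this gives (iii). □

**Proposition 4.2.** *Under the same assumptions, let $\rho=N^{-2/(2+q)}$ in the two-round case and $\rho=N^{-4/(4+3q)}$ in the non-interactive case. There are estimators $\hat\nu_k$, $1\le k<\beta$, such that on $\Omega$*

$$\mathbb E\big[(\hat\nu_k-\nu_k)^2\mid\hat b\big]\lesssim N^{-1}+\rho^2.$$

**Proof.** We condition on $\hat b$ and work on $\Omega$. Put $K_*=\rho^{-q/2}\le N$, and let $J$ be the last level with $K_J\le K_*$. Then $2^{-2Js}\asymp\rho$. In both cases $K_*\le N\rho$, with equality in the two-round case.

Write $\tilde\Delta=\sum_{j\le J}\tilde\Delta_j=\Pi_J\Delta+\xi$, and likewise $\tilde\Delta'=\Pi_J\Delta+\xi'$. Let $\Delta^\perp=\Delta-\Pi_J\Delta$. If $\|u\|_{\mathcal A}\le C$, orthogonality and (5) give

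$$|\langle u,\Delta^\perp\rangle|\le C\rho,\qquad \mathbb E\langle u,\xi\rangle^2\lesssim\frac1N\sum_{j\le J}K_j^{1-2/q}\lesssim\frac{1+K_*\rho}{N}\le\frac1N+\rho^2.\tag{6}$$

*Without interaction.* Put $h=\hat b-\bar b$. All the powers of $h$ that occur are bounded in $\|\cdot\|_{\mathcal A}$. Define

$$\hat\nu_k=\int h^k+k\int h^{k-1}\tilde\Delta+\binom k2\int h^{k-2}\tilde\Delta\tilde\Delta',$$

where the last term is absent for $k=1$. In $\nu_k=\int(h+\Delta)^k$, the terms of degree at least three in $\Delta$ are $O(\delta^3)$, and $\delta^3\lesssim\rho$. The linear term is controlled by (6). For the quadratic term, with $u=h^{k-2}$,

$$\int u\tilde\Delta\tilde\Delta'-\int u\Delta^2=-2\langle u\Delta,\Delta^\perp\rangle+\int u(\Delta^\perp)^2+\langle u\Pi_J\Delta,\xi+\xi'\rangle+\langle\xi,u\xi'\rangle.$$

The second summand is $O(\rho)$. The first and third are covered by (6) and Lemma 4.1(i). By (5), the last has second moment $\lesssim K_*^3/N^2=\rho^2$.

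*With two rounds.* Now $\nu_k=\int\Delta^k$. For $k\ge4$ take $\hat\nu_k=0$, since $\delta^4\lesssim\rho$. For $k\le3$ we publish a weight $w$ after the first round. A third of the fourth group then estimates

$$\langle\Delta,w\rangle=\mathbb E[Yw(X)]-\langle\hat b,w\rangle$$

by release (b), with root mean square error at most $C\|w\|_\infty/\sqrt N$.

For $k=1$ take $w=1$. For $k=2$ take $w=\tilde\Delta$. Then (6) bounds $\langle\Delta,w\rangle-\nu_2$, and (5) bounds the error of the second round by $N^{-1/2}+K_*/N=N^{-1/2}+\rho$, up to logarithms.

For $k=3$, write

$$\nu_3=\sum_{i\le i'\le j}c_{ii'j}\int\Delta_i\Delta_{i'}\Delta_j,\qquad c_{ii'j}\in\{1,3,6\}.$$

By (4), each integral is at most $C(K_iK_j^2)^{-1/q}2^{-(j-i')(\ell+1-s)}$ in absolute value. The triples with $K_iK_j^2>K_*^2$ therefore contribute $O(\rho\log N)$. Summing over the other $O(\log^3N)$ triples, set

$$w=\sum c_{ii'j}\,D_j(\tilde\Delta_i\tilde\Delta'_{i'}).$$

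One such triple contributes the error $\langle\xi'_{i'},\tilde\Delta_i\Delta_j\rangle+\langle\xi_i,\Delta_{i'}\Delta_j\rangle$ to $\langle\Delta,w\rangle$. It also contributes at most $C\|\tilde\Delta_i\|_\infty\|\tilde\Delta'_{i'}\|_\infty/\sqrt N$ to the error of the second round. By (5), in root mean square, the total is

$$\lesssim\Big(1+\frac{K_i}{\sqrt N}\Big)B_j,\qquad B_j=\frac1{\sqrt N}\Big(1+K_j^{1/2-1/q}+\frac{K_j}{\sqrt N}\Big).$$

Since $K_j\le K_*$, we have $B_j\le C(N^{-1/2}+\rho)$. Also $B_j\le3\sqrt{K_j/N}$ and $K_i\le K_j$, so

$$\frac{K_iB_j}{\sqrt N}\le\frac{3(K_iK_j^2)^{1/2}}{N}\le\frac{3K_*}{N}=3\rho.\qquad\square$$

For the lower bounds we need a representation of an arbitrary protocol. Let $\mu_i$ be the conditional law of $Z_i$ given the past when the private input is a fixed reference point. For the input $(x,y)$, the conditional law has a density $1+\kappa_i(x,y)$ with respect to $\mu_i$. Here $\kappa_i$ also depends on $Z_1,\dots,Z_i$, and

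$$|\kappa_i|\le2\alpha,\qquad1+\kappa_i\ge1/e,\qquad\int\kappa_i\,d\mu_i=0.$$

If the data have joint density $p$, the law $P[p]$ of all the messages has density $\prod_i(1+\langle\kappa_i,p\rangle)$ with respect to a fixed measure. It is thus a polynomial in $p$. We denote its $r$-th derivative by $P^{(r)}[p]$.

**Lemma 4.3.** *For probability densities $p,p'$ and integrable functions $v_1,\dots,v_r$,*

$$\mathrm{KL}(P[p],P[p'])\le e\sum_{i=1}^n\mathbb E_p\int\langle\kappa_i,p-p'\rangle^2d\mu_i,\tag{7}$$

$$\|P^{(r)}[p](v_1,\dots,v_r)\|_{TV}\le r!\,(2e\sqrt N)^r\prod_{k=1}^r\|v_k\|_1.\tag{8}$$

**Proof.** Inequality (7) is the chain rule combined with $\mathrm{KL}\le\chi^2$, as in [7].

For (8), let $W_i(v)=\langle\kappa_i,v\rangle/(1+\langle\kappa_i,p\rangle)$. Under $P[p]$ these are martingale differences bounded by $2e\alpha\|v\|_1$. The derivative has density $\sum\prod_kW_{i_k}(v_k)$ with respect to $P[p]$, the sum being over distinct indices. Split this sum according to the $r!$ orderings of the indices. For the increasing order it equals $S_r(n)$, where $S_0=1$ and

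$$S_k(m)=\sum_{i\le m}S_{k-1}(i-1)W_i(v_k).$$

Orthogonality of martingale increments gives $\mathbb ES_k(m)^2\le4e^2N\|v_k\|_1^2\max_i\mathbb ES_{k-1}(i)^2$. Induction and the Cauchy–Schwarz inequality conclude. □

We shall also use the vector balancing theorem of Bansal, Dadush, Garg and Lovett [2].

**Theorem 4.4.** *Let $u_1,\dots,u_m$ be vectors of norm at most $\omega$ in a Euclidean space. There are random signs $\tau_1,\dots,\tau_m$, not necessarily independent, such that $\mathbb E\exp\langle h,\sum_v\tau_vu_v\rangle\le\exp(C\omega^2\|h\|^2)$ for every $h$. The constant $C$ is universal.*

## 5. Main results

**Theorem 5.1.** *Assume $H_{\rm reg}$, $H_{\rm noise}$ and $H_{\rm des}$. Let $r_1,r_2,r_3$ be the three numbers in (2) for interactive protocols, and those in (3) for non-interactive protocols. For every $\eta>0$ and all large $N$,*

$$c\big(N^{-r_1}+N^{-r_2-\eta}+N^{-r_3}\big)\le\mathcal R\le CN^{-r_1}+C(\log N)^C\big(N^{-r_2}+N^{-r_3}\big).$$

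*The upper bounds are attained by the estimators of Section 2. In particular, two rounds suffice in the interactive case.*

**Theorem 5.2.** *Let $s>d$. Let $b$ range over any subset of $\mathcal H(s,L)$ that contains the linear functions $x\mapsto\theta\cdot x$ with $|\theta|_\infty\le L/d$. Assume $H_{\rm noise}$, and either $H_{\rm des}$ or $H'_{\rm des}$. Then*

$$\mathcal R\asymp N^{-2\beta/(2\beta+2)}\ \text{ with interaction},\qquad \mathcal R\asymp N^{-2\beta/(2\beta+2+d)}\ \text{ without}.$$

**Remark.** In the setting of Theorem 5.1, the oracle rate is attainable if $d/s<\min(\beta,2+4/\beta)$. It is missed by a power of $N$ if $d/s$ exceeds this threshold. Interaction strictly improves the exponent unless the second term attains the minimum in (3).

The non-interactive lower bound $N^{-r_1}$ remains valid if the individuals share a public random seed, since its proof can be carried out conditionally on the seed. We make no such claim for $N^{-r_3}$. We do not treat adaptation to $(s,\beta)$, unknown designs with $s\le d$, or protocols that query an individual several times.

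**Proof of Theorem 5.1.**

*1. Upper bounds.* The estimator has bounded norm, so $\Omega^c$ contributes $O(N^{-2})$. We work on $\Omega$, conditionally on $\hat b$, with $1\le t\le T$.

We have $T\|b-\bar b\|_\infty\le1$, and hence $\operatorname{Re}G(t)\ge\cos1>1/2$. Taylor's formula gives

$$|\hat G(t)-G(t)|\le(t/T)^\beta+\sum_{1\le k<\beta}t^k|\hat\nu_k-\nu_k|.$$

With two rounds, $\hat M(t)$ has mean $f^*(t)G(t)$ and variance at most $CT/N$.

Without interaction, $b$ oscillates by at most $C/T$ on each cube of level $j_2$, and so does $\bar b$. Therefore $\|w_t-e^{-it\bar b}\|_\infty\le C(t/T)^\beta$. The mean of $\hat M(t)$ is then within $C|f^*(t)|(t/T)^\beta$ of $f^*(t)G(t)$, and its variance is at most $CT^{1+\gamma}/N$.

In both cases, the choice of $T$ makes the sum of the variances at most $CT^{-2\beta}$. Moreover

$$|\hat M/\hat G-f^*|\le2|\hat M-f^*G|+2|f^*|\,|\hat G-G|.$$

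Parseval's identity and $H_{\rm noise}$ now give

$$\mathbb E\|\hat f-f\|^2\le CT^{-2\beta}+C\sum_{1\le k<\beta}\mathbb E(\hat\nu_k-\nu_k)^2.\tag{9}$$

Here $T^{-2\beta}\le C(N^{-r_1}+\delta^{2\beta})$ and $\delta^{2\beta}\lesssim N^{-r_2}$. Since $\rho^2=N^{-r_3}$ and $r_1<1$, Proposition 4.2 completes the upper bounds.

For the lower bounds, fix two $C^\infty$ functions $\lambda,\chi\ge0$ with compact support in $(-1,1)^d$. We require $\sum_{v\in\mathbb Z^d}\lambda(\cdot-v)=1$, and $\chi=1$ on $[-1/2,1/2]^d$. For a vertex $v$ of the dyadic grid of level $j$, put $\lambda_{j,v}(x)=\lambda(2^jx-v)$ and $\chi_{j,v}(x)=\chi(2^jx-v)$. Fix also a $C^\infty$ probability density $\pi_0$ supported in $[-1,1]$. We use Assouad's lemma and Le Cam's method with two priors [20].

*2. The lower bound $N^{-r_1}$.* We first find a prior on $\mathcal H(s,L)$ such that

$$\mathbb E_b\Big|\int u(x)e^{-itb(x)}dx\Big|^2\le C|t|^{-\gamma}\|u\|^2\qquad(t\ne0,\ u\in L^2).\tag{10}$$

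For $s\ge1$, take $b(x)=\theta\cdot x$ with $\theta$ uniform on $[-L/d,L/d]^d$. Then (10) follows from Plancherel's identity.

For $s<1$, take $b=c\sum_{j\ge0}2^{-js}\sum_v\theta_{j,v}\lambda_{j,v}$, with independent coefficients of density $\pi_0$. This function lies in $\mathcal H(s,L)$ for small $c$. Given $x\ne x'$, there is a pair $(j,v)$ with $2^{-j}\asymp|x-x'|$, $\lambda_{j,v}(x)\ge2^{-d}$ and $\lambda_{j,v}(x')=0$. Integrating in this one coefficient gives, for every $k$,

$$\big|\mathbb E_be^{it(b(x)-b(x'))}\big|\le C_k(1+|t||x-x'|^s)^{-k}.$$

With $k>d/s$, Schur's test yields (10).

Now let $m\ge\max(2,\gamma/2)$ be an integer. Take $\psi\in C_c^\infty(0,1/4)$ such that $g=\psi^{(m)}$ has norm one. The functions $g_l(y)=\sqrt T\,g(Ty-l/4)$, $0\le l<T$, are orthonormal and have two vanishing moments. Put

$$f_\tau=f_0+a\sum_l\tau_lg_l,\qquad\tau\in\{-1,1\}^T,\qquad a=cT^{-\beta-1/2}.$$

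For small $c$, all $f_\tau$ satisfy $H_{\rm noise}$. The Sobolev bound follows by interpolation between integer orders.

For $h\in L^2(\mathbb R)$ we have

$$\sum_l\langle h,g_l\rangle^2\le C\int\min(1,|t/T|^{2m})\,|h^*(t)|^2dt.\tag{11}$$

Indeed, apply Bessel's inequality directly to the part of $h$ with frequencies above $T$, and after $m$ integrations by parts to the remaining part.

Let $\kappa$ be bounded by $2\alpha$ on the data space and zero outside. Put $h_b(y)=\int\kappa(x,y+b(x))\,dx$, so that $h_b^*(t)=\int\kappa^*(x,t)e^{-itb(x)}dx$, where the transform is in the second variable. By (10), (11) and Plancherel's identity,

$$\mathbb E_b\sum_l\langle h_b,g_l\rangle^2\le CT^{-\gamma}\|\kappa\|^2\le C\alpha^2T^{-\gamma}.\tag{12}$$

Let $P_{b,\tau}$ be the law of the messages, and let $\tau^l$ be $\tau$ with its $l$-th sign changed. In a non-interactive protocol, $\kappa_i$ and $\mu_i$ do not depend on the past. We may therefore average (7) over $b$ and use (12):

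$$\frac1T\sum_l\mathbb E_b\,\mathrm{KL}(P_{b,\tau},P_{b,\tau^l})\le CNa^2T^{-1-\gamma}=Cc^2NT^{-2\beta-2-\gamma}.$$

Take $T=\lceil N^{1/(2\beta+2+\gamma)}\rceil$ and $c$ small. Apply Assouad's lemma for each $b$, then Pinsker's inequality, and average over $b$. This shows that $\mathcal R$ is at least a constant times $a^2T\asymp N^{-r_1}$.

For an interactive protocol take $b=0$. Bessel's inequality gives (12) with $\gamma=0$ for every value of the past. The same argument then gives the oracle bound, as in [7].

*3. The lower bound $N^{-r_2-\eta}$.* It is enough to treat interactive protocols. Choose a level $j$ and set

$$K=K_j\asymp N^{q/(2+2q)},\qquad\sigma=c2^{-js},\qquad\zeta=N^{-\eta/(2\beta)},\qquad T=\frac1{\sigma\zeta},\qquad a=cT^{-\beta}.$$

Then $\sqrt N/K\asymp1/\sigma$. Since $\beta\ge1$,

$$\frac{\sqrt N}{KT}\le C\zeta,\qquad\frac{a\sqrt N}{K}\le C\zeta.\tag{13}$$

Let $b_\theta=\sum_v\theta_v\lambda_{j,v}$, where the $\theta_v/\sigma$ are independent with density $\pi_0$. For small $c$, $b_\theta\in\mathcal H(s,L)$.

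Fix a nonzero real $w\in C_c^\infty(-1/4,1/4)$, and define $W$ by $e^{iTy}W(y)=T^{-2}(e^{iTy}w(y))''$. Each derivative of $W$ is bounded uniformly in $T\geq 1$. For small $c$ and every complex $|z|\le1$, the function

$$f^z(y)=f_0(y)+a\operatorname{Re}\{ze^{iTy}W(y)\}$$

satisfies $H_{\rm noise}$. Also $\|f^1-f^{-1}\|^2\asymp a^2\asymp N^{-r_2-\eta}$. It remains to show that $z=1$ and $z=-1$ cannot be distinguished.

Let $\mathcal C$ be the set of the $K$ cubes of level $j$. We allow a separate value $z_B$ on each cube $B$, and put

$$p_{\theta,z}(x,y)=f^{z_B}(y-b_\theta(x))\quad(x\in B),\qquad\bar P(z)=\mathbb E_\theta P[p_{\theta,z}].$$

Fix an integer $m$ with $K\zeta^m\to0$. We shall prove that, for all $\phi$,

$$\Big\|\frac d{d\phi}\bar P(e^{i\phi}\mathbf 1_{\mathcal C})\Big\|_{TV}\le CK\zeta^m.\tag{14}$$

Integrating over $[0,\pi]$ and applying Le Cam's method then finishes this step.

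For $S\subset\mathcal C$, let $F_B(S)$ be the derivative of $\bar P$ with respect to the argument of $z_B$, at the point $z=e^{i\phi}\mathbf 1_S$. It is zero if $B\notin S$. The derivative in (14) equals $\sum_BF_B(\mathcal C)$. Let $E_{B'}$ be the operator on set functions that removes $B'$ from the argument, and let $\nabla_{B'}=1-E_{B'}$. Call two cubes adjacent if they share a vertex.

We expand $F_B(\mathcal C)$ by an exploration. Start from $I=\{B\}$ and $O=\emptyset$. As long as $|I|<m$ and some cube outside $I\cup O$ is adjacent to $I$, take the first such cube $B'$ in a fixed order and write $1=\nabla_{B'}+E_{B'}$. Put $B'$ into $I$ in the first term and into $O$ in the second. The exploration stops after at most $3^dm$ steps. It expresses $F_B(\mathcal C)$ as a bounded number of terms

$$\sum_{S\subset I}(-1)^{|I\setminus S|}F_B\big(S\cup I^\circ\big),\qquad I^\circ=\mathcal C\setminus(I\cup O).\tag{15}$$

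Suppose first that $|I|=m$. Then (15) is a difference in $m-1$ cubes of a first derivative in the cube $B$. It is therefore an average of $m$-th derivatives of $P$ at probability densities, in directions of $L^1$ norm at most $Ca/K$. By (8) and (13), its norm is at most $C\zeta^m$. These terms contribute $CK\zeta^m$ in total.

In the other terms, $I$ is a connected set with $B\in I$ and $|I|<m$, and $O$ consists of all its neighbors. Each such $I$ occurs exactly once, and $I^\circ$ does not depend on $B$. We may thus sum over $B\in I$. We obtain a signed sum of at most $CK$ derivatives $H'(\phi)$, one for each pair $S\subset I$, where

$$H(\psi)=\bar P\big(e^{i\psi}\mathbf 1_S+e^{i\phi}\mathbf 1_{I^\circ}\big).$$

To bound $H'$, let $V$ be the set of vertices of the cubes of $S$. The function $\sum_{v\in V}\lambda_{j,v}$ equals one on $S$ and zero on $I^\circ$. In the integral defining $H$, substitute $\theta=\theta'+(\psi/T)\mathbf 1_V$. On $S$, the factor $e^{i\psi}e^{-iTb_\theta}$ becomes $e^{-iTb_{\theta'}}$. On $I^\circ$ nothing depends on $\psi$, and on the remaining cubes there is no oscillating term.

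So $\psi$ now enters in only two places.

- It shifts a bounded number of coordinates of the prior density by $\psi/T$. The $r$-th derivative of this density has $L^1$ norm at most $C(\sigma T)^{-r}=C\zeta^r$.
- It shifts the arguments of $f_0$ and $W$, on a bounded number of cubes, by $\psi/T$ times a bounded function of $x$. For $r\ge1$, the $r$-th derivative of the data density has $L^1$ norm at most $CK^{-1}T^{-r}$.

By the chain rule, (8) and (13), the $r$-th derivative of $P[p]$ in $\psi$ has norm at most $C\sum_{k=1}^r(\sqrt N/K)^kT^{-r}\le C\zeta^r$. Leibniz's formula gives $\sup_\psi\|H^{(m)}(\psi)\|_{TV}\le C\zeta^m$.

Finally, $H$ is $2\pi$-periodic, so each of its derivatives has mean zero over a period. Hence

$$\sup_\psi\|H'(\psi)\|_{TV}\le(2\pi)^{m-1}\sup_\psi\|H^{(m)}(\psi)\|_{TV}\le C\zeta^m.$$

This proves (14).

*4. The lower bounds $N^{-r_3}$.* Take $K=K_j\asymp N^{qr_3/4}$ and $\sigma=c_02^{-js}$ with $c_0$ small, so that $\sigma^4\asymp N^{-r_3}$. Fix $M=2^m$ such that $N\sigma^{2M}\to0$. For $\theta_v\in\{2\pi k/M:0\le k<M\}$, put

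$$b_\theta=\sigma\cos\Big(\sum_v\theta_v\chi_{j,v}\Big)\in\mathcal H(s,L),\qquad p_\theta(x,y)=f_0(y-b_\theta(x)).$$

Let $\bar p$ be the average of $p_\theta$ over independent uniform $\theta_v$, and let $U_\theta=p_\theta-\bar p$. Let $f_1$ be the convolution of $f_0$ with the law of $\sigma\cos\Theta$, where $\Theta$ is uniform on $[0,2\pi]$. Then $f_1$ satisfies $H_{\rm noise}$. Comparing $f_1^*(1)$ with $f_0^*(1)$ gives $\|f_1-f_0\|\ge c\sigma^2$.

For each $x$, some $\chi_{j,v}(x)$ equals one. Hence $b_\theta(x)$ and $\sigma\cos\Theta$ have the same moments of order less than $M$. By Taylor's formula, $\bar p$ is within $C\sigma^M$ in $L^1$ of the data density for $(b,f)=(0,f_1)$. By (7), the two laws of the messages are asymptotically indistinguishable. It therefore suffices to find a prior on $\theta$ whose mixture of the $P[p_\theta]$ is within $1/4$ of $P[\bar p]$ in total variation distance.

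*Interactive protocols.* Use the uniform prior. For fixed $\kappa$ with $|\kappa|\le2\alpha$, the variable $\langle\kappa,U_\theta\rangle$ is centered. Changing one of its $O(K)$ arguments changes it by at most $C\alpha\sigma/K$. By the bounded differences inequality,

$$\mathbb E_\theta\exp\big(\langle\kappa,U_\theta\rangle^2/\omega\big)\le2,\qquad\omega=C\alpha^2\sigma^2/K.$$

Let $\mathcal K_i$ be the prior mean of the Kullback divergence between the laws of the first $i$ messages under $p_\theta$ and under $\bar p$. This is the divergence of the joint law of $(\theta,Z_1,\dots,Z_i)$ from a law under which $\theta$ is independent of the messages.

Under the latter law, Jensen's inequality bounds the expectation of $\exp(\omega^{-1}\int\langle\kappa_i,U_\theta\rangle^2d\mu_i)$ by $2$. The Donsker–Varadhan inequality and the one-step form of (7) give

$$\mathcal K_i-\m�K_{i-1}\le e\,\mathbb E\int\langle\kappa_i,U_\theta\rangle^2d\mu_i\le e\omega(\mathcal K_{i-1}+1).$$

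Thus $\mathcal K_n\le\exp(CN\sigma^2/K)-1$. Since $N\sigma^2/K\le Cc_0^2$, this is as small as we wish. Convexity and Pinsker's inequality conclude.

*Non-interactive protocols.* Define a linear map into $\bigoplus_iL^2(\mu_i)$ by

$$\Gamma u=(\Gamma_iu)_{i\le n},\qquad\Gamma_iu=\frac{\langle\kappa_i,u\rangle}{\sqrt{1+\langle\kappa_i,\bar p\rangle}}.$$

It satisfies $\|\Gamma u\|^2\le4eN\|u\|_1^2$. For any prior and two independent draws $\theta,\theta'$, the chi-square divergence of the mixture from $P[\bar p]$ satisfies

$$1+\chi^2=\mathbb E\prod_i\big(1+\langle\Gamma_iU_\theta,\Gamma_iU_{\theta'}\rangle\big)\le\mathbb E\exp\langle\Gamma U_\theta,\Gamma U_{\theta'}\rangle.\tag{16}$$

We choose the prior according to $\Gamma$. Encode each $\theta_v$ by $m$ signs, and color the vertices by the parities of their coordinates. The functions $\chi_{j,v}$ of one color have disjoint supports. We choose the signs in $2^dm$ stages, one for each color and each position in the code.

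Let $\bar p_r$ be the uniform average of $p_\theta$ over the signs of the stages after $r$. The first of these functions is $\bar p_0=\bar p$, and the last is $p_\theta$. At a given $x$, at most one sign of stage $r$ matters. Therefore

$$\bar p_r-\bar p_{r-1}=\sum_v\tau_vu_v,\qquad\|u_v\|_1\le C\sigma/K,$$

where the $\tau_v$ are the signs of stage $r$, and the $u_v$ depend only on earlier stages. Conditionally on the earlier stages, draw the $\tau_v$ by applying Theorem 4.4 to the vectors $\Gamma u_v$. Successive conditioning gives

$$\mathbb E\exp\langle h,\Gamma U_\theta\rangle\le\exp(\omega^2\|h\|^2/2)\quad\text{for all }h,\qquad\text{now with }\omega^2=CN\sigma^2/K^2.\tag{17}$$

The restriction of $U_\theta$ to one cube takes at most $M^{2^d}$ values. So all the $\Gamma U_\theta$ lie in a space of dimension $D\le CK$. Let $g$ be a standard Gaussian vector in that space. Using (17) twice in (16),

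$$1+\chi^2\le\mathbb Ee^{\omega^2\|\Gamma U_\theta\|^2/2}=\mathbb Ee^{\omega\langle g,\Gamma U_\theta\rangle}\le\mathbb Ee^{\omega^4\|g\|^2/2}=(1-\omega^4)^{-D/2}.$$

Finally $K\omega^4\le CN^2\sigma^4/K^3\le Cc_0^4$, so $\chi^2$ is as small as we wish. This completes the proof. □

**Proof of Theorem 5.2.** Here $q<1$ and $\gamma=d$. Step 2 above used only the uniform design and linear regression functions, so it gives both lower bounds.

We prove the upper bounds under $H'_{\rm des}$, which includes the uniform design. The variance bounds in (a) and (b) remain valid. We only have to replace $\hat b$ and the $\hat\nu_k$.

Let $K=K_{j_0}$. On a cube of level $j_0$, let $\varphi$ be the vector of basis functions, and put

$$\Sigma=\mathbb E[\varphi(X)\varphi(X)^\top],\qquad u=\mathbb E[Y\varphi(X)].$$

The eigenvalues of $\Sigma$ lie in $[m_0,m_1]$, and $|u|\le CK^{-1/2}$. The weighted projection reproduces polynomials and is bounded on $L^\infty$. Hence $\varphi^\top\Sigma^{-1}u$ is uniformly within $C\delta$ of $b$.

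Half of the first group releases the entries of $\varphi\varphi^\top$ for all cubes, a vector of $\ell^1$ norm at most $CK$. The other half uses (a). As in Lemma 4.1, with probability $1-N^{-2}$, all the matrices $\Sigma$ are estimated within $C\delta$ and all the vectors $u$ within $C\delta K^{-1/2}$. The plug-in estimator $\hat b\in V_{j_0}$, set to zero where the estimated matrix is singular, then satisfies $\|b-\hat b\|_\infty\le C\delta$. So Lemma 4.1(ii) holds.

Define $G$ and $\nu_k$ by integrating against the design law, and let $h=\hat b-\bar b$. Then

$$\nu_k=\mathbb E\big[(h^k-kh^{k-1}\hat b)(X)\big]+k\,\mathbb E\big[Yh^{k-1}(X)\big]+O(\delta^2),\qquad\delta^4\lesssim N^{-1}.$$

Both expectations have the form $\mathbb E[Aw(X)]$, with $A\in\{1,Y\}$ and a known $w$ such that $\|w\|_{\mathcal A}\le C$. Use the second group to estimate each $\mathbb E[A\,D_jw(X)]$ with $K_j\le N$ by (a), and add the results. This needs no interaction. The bias is $O(N^{-1/q})$, and the variance is $\lesssim N^{-1}\sum_jK_j^{1-2/q}\lesssim N^{-1}$.

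The proof of (9) is unchanged. It bounds the risk by

$$CN^{-r_1}+C(\log N)^C\big(N^{-\beta/(1+q)}+N^{-1}\big).$$

Since $\beta/(1+q)>\beta/2\ge r_1$ and $r_1<1$, the first term dominates. □

## References

[1] J. Acharya, C. Canonne, H. Tyagi, Inference under information constraints I: lower bounds from chi-square contraction, IEEE Trans. Inform. Theory 66 (2020).

[2] N. Bansal, D. Dadush, S. Garg, S. Lovett, The Gram–Schmidt walk: a cure for the Banaszczyk blues, Theory Comput. 15 (2019).

[3] T. Berrett, C. Butucea, Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms, NeurIPS, 2020.

[4] C. Butucea, A. Dubois, M. Kroll, A. Saumard, Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids, Bernoulli 26 (2020).

[5] C. Butucea, A. Rohde, L. Steinberger, Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional, Ann. Statist. 51 (2023).

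[6] A. Daniely, V. Feldman, Locally private learning without interaction requires separation, NeurIPS, 2019.

[7] J. Duchi, M. Jordan, M. Wainwright, Minimax optimal procedures for locally private estimation, J. Amer. Statist. Assoc. 113 (2018).

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, Theory of Cryptography Conference, 2006.

[9] S. Efromovich, Estimation of the density of regression errors, Ann. Statist. 33 (2005) 2194–2227.

[10] S. Friedli, Y. Velenik, Statistical Mechanics of Lattice Systems, Cambridge University Press, 2017.

[11] L. Györfi, M. Kroll, On rate optimal private regression under local differential privacy, arXiv:2206.00114.

[12] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith, What can we learn privately?, SIAM J. Comput. 40 (2011).

[13] G. Kerkyacharian, D. Picard, Estimating nonquadratic functionals of a density using Haar wavelets, Ann. Statist. 24 (1996).

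[14] J. Lam-Weil, B. Laurent, J.-M. Loubes, Minimax optimal goodness-of-fit testing for densities and multinomials under a local differential privacy constraint, Bernoulli 28 (2022).

[15] S. Plancade, Nonparametric estimation of the density of the regression noise, C. R. Acad. Sci. Paris, Ser. I 346 (2008) 461–466.

[16] S. Plancade, Estimation of the density of regression errors by pointwise model selection, Math. Methods Statist. 18 (2009).

[17] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008).

[18] R. Samb, Nonparametric kernel estimation of the error density, arXiv:1108.1945.

[19] Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020).

[20] A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
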